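# Can an Easily Decoded Lattice Have Nearly Round Cells? Small Voronoi Surface Area by Deferred Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Voronoi cell of volume one in $\mathbb R^n$ can have surface area of order $\sqrt n$. For lattices with a polynomial-time closest vector algorithm, however, the best known bound has been $n^{1-o(1)}$, barely better than the cube. We construct lattices whose closest vector problem is solvable exactly, for every target, in deterministic polynomial time, and whose cells have surface area $n^{1/2+o(1)}$ and diameter $O(\sqrt n)$. The exponent $1/2$ is optimal. With quasi-polynomial decoding time, the surface area is within a factor $\sqrt2+o(1)$ of that of the ball. A linear image of the cell is a convex tile for $\mathbb Z^n$ with surface area $n^{1/2+o(1)}$ and polynomial-time point location. The proof bounds surface area by the margin of the nearest-point rule. It keeps that margin large by gluing small blocks along a tree, so that no block is decided before the root is.

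## 1 Introduction

A body of volume one in $\mathbb R^n$ has surface area at least $(\sqrt{2\pi e}+o(1))\sqrt n$, while the cube has $2n$. Voronoi cells of good lattices attain the order $\sqrt n$, but locating a point in such a tiling is the closest vector problem (CVP).

Micciancio [9] constructed lattices with polynomial-time CVP whose cells have surface area $O(n\sqrt{\log\log n/\log n})$. Hopkins, Impagliazzo, Kane, Liu and Ye [5] showed that efficient tilings of small surface area govern the cost of replicable statistics. They record that improving on Micciancio's tiling has remained open in the lattice setting since his work. This paper lowers the exponent from $1$ to $1/2$.

**The obstacle.** Polynomial time suffices to decode any lattice of dimension $m=O(\log n)$. In a direct sum of $n/m$ such blocks, every block makes its own decision and has its own boundary. The areas add up to order $n/\sqrt m$.

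Our starting point is Wang's analysis of argmax readouts in text generation [15]. There, a tube law identifies boundary mass with the frequency of small margins. A Gaussian-width identity computes the boundary area weighted by the distance between the competing codewords. For a lattice this weighted area is fixed, so the surface area is small when a typical boundary crossing changes the answer in many blocks at once. We arrange this with a hierarchy that, as in [15], has a fresh block of coordinates at each node. Ours postpones every decision until the root.

**Main results.**

1. *Margin law.* One lower bound on the tail of the margin bounds the surface area of the Voronoi cell and of all its linear images (Theorem 2).
2. *Polynomial time.* There are lattices with exact polynomial-time CVP, surface area $n^{1/2+O(1/\log\log n)}$ and covering radius $O(\sqrt n)$ (Theorem 5).
3. *Optimal order.* Decoding time $\exp(O(\log^3 n))$ allows surface area $(2\sqrt{\pi e}+o(1))\sqrt n$ (Theorem 5).
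4. *Integer tiles.* There is a convex tile for $\mathbb Z^n$ with surface area $n^{1/2+o(1)}$ and polynomial-time point location (Corollary 6).

**Scope.** The lattice is found by a randomized algorithm, and decoding is then deterministic and exact. Micciancio's original question concerns the ratio of covering radius to packing radius, a stronger requirement than small surface area. That version remains open.

**Related work.** Kindler, O'Donnell, Rao and Wigderson [6] found nonconvex integer tiles of area $O(\sqrt n)$. Naor and Regev [12] found convex ones of area $n^{1/2+o(1)}$, with a smaller $o(1)$ than ours but without an efficient decoder. Novaga and Song [13] study the asymptotic isoperimetry of convex lattice tiles. The efficient decoders for dense lattices in [2, 11] handle only targets close to the lattice.

We use random lattices modulo a prime as in Loeliger [8], and dynamic programming on a tree as in Forney [3]. The graded scales were suggested by the cascades of Derrida [1] and Ruelle [14].

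## 2 Setup and Definitions

Logarithms are natural, and $n$ exceeds a sufficiently large absolute constant.

**Cells and facets.** Let $L\subset\mathbb R^n$ be a full-rank lattice with Voronoi cell $V$ and covering radius $\operatorname{cov}(L)$. Its normalized surface area is
$$\operatorname{iso}(L)=\frac{\operatorname{area}(\partial V)}{\operatorname{vol}V}\,(\det L)^{1/n}.$$
Each facet has the form $\Sigma_\delta=V\cap(V+\delta)$ with $\delta\in L$. Define the facet weights and the *boundary mass* by
$$\alpha_\delta=\frac{\operatorname{area}\Sigma_\delta}{2|\delta|\operatorname{vol}V},\qquad A(L)=\sum_\delta\alpha_\delta .$$

**Margin.** The margin $\Delta_L(x)$ is the second smallest of the numbers $|x-z|^2$, $z\in L$, minus the smallest. A random target $x$ is always uniform modulo $L$.

**Cited tools.** In dimension $m$, closest and shortest vectors can be computed deterministically in time $2^{O(m)}$ times a polynomial in the input length [10]. The same therefore holds for a Korkin–Zolotarev basis. Its vectors have length at most $\sqrt m$ times the last successive minimum [7], and hence at most $2\sqrt m$ times the covering radius.

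**Parameters.** Fix $\theta$ such that $1/\theta$ is an integer in $[4,\log n]$. Put
$$D=\lceil 96\,\theta^{-1}\log n\rceil,\qquad m=24D/\theta,\qquad k=m/2,\qquad b=\lceil\sqrt{\log n}\rceil,\qquad N=\lfloor n/m\rfloor,$$
and take a prime $p\in[e^{5D},e^{6D}]$.

Our tree consists of the first $N$ nodes of the infinite $b$-ary tree in breadth-first order. It has root $o$ and height $h\le1+2\log n/\log\log n$. Node $v$ has scale
$$a_v=(1+4\theta)^{\operatorname{depth}(v)-h}\le1 .$$

Let $r$ be the radius of the $m$-dimensional ball of volume $p^k$. Standard volume bounds give
$$\frac{pm}{2\pi e}\le r^2\le\frac{pm}{4}.\tag{1}$$
The *energy unit* of $v$ is $\omega_v=2a_v^2r^2/m$. A child's unit is $\lambda=(1+4\theta)^2\le4$ times its parent's.

**Definition 1 (tree lattice).** For each node $v$, choose $H_v\in\mathbb F_p^{k\times m}$ and $g_v\in\mathbb F_p^m$ uniformly and independently. For $z=(z_v)\in(\mathbb Z^m)^N$, put
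$$\sigma_v(z)=\sum_{c\text{ child of }v}\langle g_c,z_c\rangle\in\mathbb F_p .$$
The tree lattice is
$$L=\{(a_vz_v)_v:\ H_vz_v=\sigma_v(z)\,e_1\text{ in }\mathbb F_p^k\text{ for every }v\}\subset\mathbb R^{Nm}.$$
It is *admissible* if every $H_v$ has rank $k$ and every lattice $\Lambda_v=\{z\in\mathbb Z^m:H_vz=0\}$ has covering radius at most $4r$.

## 3 The Margin Mechanism

Part (i) below is a periodic, matrix-valued form of the Gaussian-width identity in [15]. Part (ii) corresponds to the tube law there, and convexity makes it valid at every scale.

**Theorem 2 (margin law).** For every lattice $L\subset\mathbb R^n$:

(i) $\sum_\delta\alpha_\delta\,\delta\delta^{\top}=I$.

(ii) $\mathbb P(\Delta_L(x)\ge t)\le e^{-tA(L)}$ for all $t\ge0$.

(iii) For every invertible matrix $M$,
$$\frac{\operatorname{area}\partial(M^{-1}V)}{\operatorname{vol}(M^{-1}V)}\le2\sqrt{A(L)}\,\|M\|_F .$$

*Proof.* (i) The reflection $x\mapsto\delta-x$ preserves $\Sigma_\delta$, so this facet has centroid $\delta/2$. Its outer normal is $\nu=\delta/|\delta|$. The claim is now the divergence theorem, $\int_{\partial V}x\nu^\top=(\operatorname{vol}V)I$.

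(ii) Let $V_t$ be the set of $x$ with $2\langle x,\delta\rangle\le|\delta|^2-t$ for all facet vectors $\delta$. It contains every $x\in V$ of margin at least $t$. The set $\{(x,t):x\in V_t\}$ is convex, so $\log\operatorname{vol}V_t$ is concave by Brunn–Minkowski. The facet $\Sigma_\delta$ moves inward at speed $1/(2|\delta|)$, so the right derivative at $t=0$ is $-A(L)$. Hence $\operatorname{vol}V_t\le e^{-tA(L)}\operatorname{vol}V$.

(iii) The map $M^{-1}$ multiplies the area of $\Sigma_\delta$ by $|\det M|^{-1}|M^\top\delta|/|\delta|$. The left side is therefore $2\sum_\delta\alpha_\delta|M^\top\delta|$. Apply Cauchy–Schwarz, using $\sum_\delta\alpha_\delta|M^\top\delta|^2=\|M\|_F^2$ from (i). ∎

For $\mathbb Z^n$ the typical margin has order $1/n$. We need a lattice of determinant one whose margin is typically $n^{-o(1)}$.

## 4 Deferred Commitment

### 4.1 Exact decoding

**Lemma 3 (decoding).** For every tree lattice and every rational target, a closest and a second closest vector can be computed deterministically in time $n^{O(1/\theta^2)}$ times a polynomial in the target's length.

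*Proof.* For each node $v$ and each $j\in\mathbb F_p$, store the two cheapest assignments to the subtree of $v$ that satisfy its constraints and have $\langle g_v,z_v\rangle=j$. The cost is the squared distance to the target in these coordinates.

Merging the children's tables one at a time gives the two cheapest choices for each value $\sigma$ of $\sigma_v$, in $O(bp^2)$ operations.

For given $(\sigma,j)$, the set $\{z:H_vz=\sigma e_1,\ \langle g_v,z\rangle=j\}$ is empty or a coset of an $m$-dimensional lattice $\Gamma$. Its two points closest to the target are incongruent modulo $2\Gamma$, since otherwise their midpoint would beat the second. So $2^m$ calls to the algorithm of [10] find both.

Combining these results over $\sigma$ gives the table at $v$, and the table at the root gives the answer. Finally, $p^2\,2^{O(m)}=n^{O(1/\theta^2)}$. ∎

### 4.2 A large margin

**Theorem 4 (margin of the tree lattice).** A random tree lattice is admissible with probability at least $1-n^{-7}$. Over the lattice and the target together,
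$$\mathbb P\big(L\text{ is admissible and }\Delta_L(x)\ge\omega_o/\theta\big)\ge\frac{e^{-1/\theta}}{50}.$$

*Proof sketch (full proof in Appendix A).* Suppose that each child has roughly $e^t$ solutions within $t$ units of its optimum. Combining the children produces many near-ties. The random constraint at the parent assigns pairwise independent costs to the cheap combinations, which restores a count of roughly $e^t$.

The parent's unit is smaller than the children's by the factor $\lambda$. Combinations of excess above $D$ therefore carry negligible weight. The others number at most $e^{2D}$, so one element of $\mathbb F_p$ tells them apart. The only loss that accumulates in the margin is one factor $\lambda$ per level.

## 5 Efficient Lattice Tilings

**Theorem 5 (easily decoded lattices of small surface area).** Let $1/\theta$ be an integer in $[4,\log n]$. A randomized algorithm running in time $n^{O(1/\theta^2)}$ outputs a description of a rational lattice $L\subset\mathbb R^n$ such that:

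(i) Given the description, CVP in $L$ is solved exactly and deterministically in time $n^{O(1/\theta^2)}$ times a polynomial in the target's length.

(ii) With probability at least $1-1/n$,
$$\operatorname{iso}(L)\le2\sqrt{\pi e\,n}\;n^{9\theta/\log\log n},\qquad \operatorname{cov}(L)\le32\sqrt n\,(\det L)^{1/n}.$$

The choice $\theta=1/4$ gives polynomial time. When the cells are scaled to diameter one, as in [5], the tiling has boundary area $n^{1+o(1)}$ per unit volume. Isoperimetry forces $\Omega(n)$, and the bound from [9] is $n^{3/2-o(1)}$.

The choice $\theta=1/\lfloor\log n\rfloor$ gives time $\exp(O(\log^3n))$ and at most $\sqrt2+o(1)$ times the surface area of the ball.

**Corollary 6 (an efficient convex integer tile).** There is a centrally symmetric convex polytope $K\subset\mathbb R^n$ whose integer translates tile $\mathbb R^n$, with
$$\operatorname{area}(\partial K)\le n^{1/2+3/\log\log n}.$$
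Its description can be found in randomized polynomial time. Given the description and a rational $x$, a vector $z\in\mathbb Z^n$ with $x\in z+K$ can be computed in deterministic polynomial time.

Both statements are proved in Appendix B.

## 6 Discussion and Limitations

Small surface area does not require a large minimum distance. Tree lattices have many short vectors, but the facets of those vectors carry little area. This leaves room for the small separators that dynamic programming needs.

**Limitations.** In polynomial time we obtain the optimal exponent, but a factor $n^{O(1/\log\log n)}$ remains. We do not know whether it can be removed. The degree of the polynomial is large, and we have not derandomized the construction.

By Minkowski's theorem, $\Lambda_o$ has a nonzero vector of length at most $2r$. Our lattices therefore have normalized minimum distance $O(\sqrt m)$, and they give no polynomial improvement of the packing–covering ratio.

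## Appendix A. Proof of Theorem 4: the margin of the tree lattice

### A.1 Reduction to independent syndromes

Write the target as $(a_v(y_v+\xi_v))_v$, where the $y_v\in\{0,\dots,p-1\}^m$ and $\xi_v\in[0,1)^m$ are uniform and independent. This target is uniform modulo $L$. Substituting $z=y+w$, the squared distances become $\sum_va_v^2|w_v-\xi_v|^2$, subject to
$$H_vw_v=\sigma_v(w)e_1+s_v,\qquad s_v=\sigma_v(y)e_1-H_vy_v.\tag{A.1}$$

If all $H_v$ have rank $k$, the linear map $y\mapsto s$ is onto, as one sees by solving from the leaves upward. In that case $s$ is uniform.

From now on we take the $s_v\in\mathbb F_p^k$ to be uniform and independent of everything else. This model agrees with the original one on the event that all ranks are full.

### A.2 One block

Drop the index $v$. Say that $(\sigma,w)\in\mathbb F_p\times\mathbb Z^m$ *passes* if $Hw=\sigma e_1+s$.

**Lemma 7 (block estimates).**

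(a) Fix $\xi$ and a set $\mathcal C$ of pairs $(\sigma,w)$ with $|w-\xi|\le2r$. Each pair passes with probability $p^{-k}$. Two distinct pairs both pass with probability at most $p^{-2k}$. No pair passes with probability at most $p^k/|\mathcal C|$.

(b) The number of $w\in\mathbb Z^m$ with $|w-\xi|\le\rho$ has mean $p^k(\rho/r)^m$ over $\xi$. If $r/2\le\rho\le2r$, it is within a factor $2$ of this mean for every $\xi$.

*Proof.* (a) The first claim holds because $s$ is uniform. Two distinct pairs with the same $w$ cannot both pass. If $w\ne w'$, then $|w-w'|\le4r<p$, so $H(w-w')$ is uniform and the two events are independent. The number of passing pairs thus has variance at most its mean, and Chebyshev's inequality gives the last claim.

(b) The mean is the volume of the ball. For every $\xi$, the count lies between the volumes of the balls of radii $\rho\pm\sqrt m/2$. By (1), the relative error is $O(m/\sqrt p)=o(1)$. ∎

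**Admissibility.** The matrix $H$ has rank less than $k$ with probability at most $p^{k-m}$.

Apply Lemma 7 with $\sigma=0$ and $\rho=2r$. No pair passes with probability at most $2^{1-m}$. For a fixed $H$ of full rank, the probability of this event over $(s,\xi)$ is the fraction of $\mathbb R^m/\Lambda$ not covered by the ball of radius $2r$. By Markov's inequality, this fraction is less than $1/2$ except with probability $2^{2-m}$.

A subset $S$ of a torus with measure above $1/2$ has $S+S$ equal to the whole torus. Hence $\operatorname{cov}(\Lambda)\le4r$, an argument taken from [4]. A union bound over the nodes proves the first claim of Theorem 4.

**The counting function.** Put
$$\varphi(w)=\frac m2\Big(\frac{|w-\xi|^2}{r^2}-1\Big),\qquad F(t)=\Big(1+\frac{2t}m\Big)_+^{m/2}.$$
For fixed $\sigma$, the expected number of passing $w$ with $\varphi(w)\le t$ is exactly $F(t)$. For $-6D\le t\le2D$, the ball $\{\varphi\le t\}$ has radius in $[r/2,2r]$.

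We have $F(t)\le e^t$ and $(\log F)'(t)=1/(1+2t/m)$. Since $m=24D/\theta$, it follows that for $u\ge0$,
$$F(t-u)\le e^{-(1-\theta)u}F(t)\qquad(t\le D),\tag{A.2}$$
$$F(t+u)\le e^{(1+\theta)u}F(t)\qquad(t\ge-6D).\tag{A.3}$$

### A.3 Solutions, tuples and levels

A *solution at $v$* is an assignment of the $w_u$ in the subtree of $v$ that satisfies (A.1) on that subtree. Its energy is $E_v=\sum_ua_u^2|w_u-\xi_u|^2$, summed over the subtree. Its *excess* is
$$X_v=(E_v-\min E_v)/\omega_v .$$

A *tuple* $\tau$ at $v$ consists of one solution $\tau_c$ at each child $c$. Put $d(\tau)=\sum_cX_c(\tau_c)$. A leaf has only the empty tuple, with $d=0$ and $\sigma_v=0$.

The solutions at $v$ are the pairs $(\tau,w)$ for which $(\sigma_v(\tau),w)$ passes. Define the *level* of any pair $(\tau,w)$ by
$$T(\tau,w)=\lambda\,d(\tau)+\varphi(w).$$
The level of a solution differs from $E_v/\omega_v$ by a constant, so $X_v=T-T_{\min}$.

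A tuple is *regular* if $d(\tau)\le D$ and all its components are regular. A solution $(\tau,w)$ is regular if $\tau$ is. With $\gamma=1+2\theta$, put
$$Z_v=\sum_{\text{solutions}}e^{-\gamma X_v},\qquad U_v=\sum_{\text{irregular solutions}}e^{-\gamma X_v},\qquad \varepsilon_v=e^{-\theta D/2}+\sum_cU_c .$$

We define two events recursively. The node $v$ is *ready* if all its children are sound and

- (R1) $\prod_cZ_c\le e^{\theta D/2}$;
- (R2) $\sum_cU_c\le1/4$;
- (R3) $\sigma_v$ is injective on the regular tuples.

It is *sound* if it is ready and has a solution of level at most $D$. We use the quantities above only when the relevant children are sound, so their minima exist.

Readiness of $v$ does not depend on $(H_v,s_v,\xi_v)$. The solutions at $v$ and the soundness of $v$ do not depend on $g_v$.

### A.4 Expected counts at a ready node

Condition on all data below $v$, including the $g_c$ of its children, and suppose that $v$ is ready. Then $\varepsilon_v\le1/2$. The expected number of solutions of level at most $t$ is
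$$\Psi(t)=\sum_\tau F(t-\lambda d(\tau))=\Psi_{\rm reg}(t)+\Psi_{\rm irr}(t),$$
where the sum is split according to whether $\tau$ is regular.

**Lemma 8 (expected counts).**

(a) $\Psi(t)\le e^{t+\theta D/2}$ for all $t$.

(b) $\Psi_{\rm irr}(t)\le2\varepsilon_v\Psi_{\rm reg}(t)$ for $t\le D$.

(c) There is $t_*\in[-D,0]$ with $\Psi_{\rm reg}(t_*)=1$. For $-2D\le t\le t'\le D$,
$$e^{(1-\theta)(t'-t)}\le\frac{\Psi_{\rm reg}(t')}{\Psi_{\rm reg}(t)}\le e^{(1+\theta)(t'-t)}.$$

*Proof.* (a) Use $F(t)\le e^t$, $\lambda\ge\gamma$, the identity $\sum_\tau e^{-\gamma d(\tau)}=\prod_cZ_c$, and (R1).

(b) Note that $\lambda(1-\theta)\ge\gamma+\theta$. Also $F(t)\le\Psi(t)$, because some tuple has $d=0$. By (A.2), the tuples with $d>D$ contribute at most
$$F(t)\,e^{-\theta D}\prod_cZ_c\le e^{-\theta D/2}\,\Psi(t).$$

Next fix a child $c$ and a minimizing solution at $c$. Let $\tau'$ be obtained from $\tau$ by replacing $\tau_c$ with this minimizer. By (A.2),
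$$F(t-\lambda d(\tau))\le e^{-\gamma X_c(\tau_c)}F(t-\lambda d(\tau')).$$
So the tuples whose $c$-component is irregular contribute at most $U_c\Psi(t)$.

Together these bounds give $\Psi_{\rm irr}\le\varepsilon_v\Psi$. Since $\varepsilon_v\le1/2$, part (b) follows.

(c) By (R2), every minimizer at a child is regular. Hence some regular tuple has $d=0$, and $\Psi_{\rm reg}(0)\ge1$. By (a), $\Psi_{\rm reg}(-D)<1$, so continuity gives $t_*$.

For regular $\tau$ and $t\in[-2D,D]$, we have $t-\lambda d(\tau)\in[-6D,D]$. Apply (A.2) and (A.3) term by term. ∎

### A.5 The one-step estimate

The first moment bound in the next lemma does not involve the children's values $Z_c$. This prevents near-ties from accumulating up the tree.

**Lemma 9 (one step).** Let $\kappa=5\theta^{-1/4}$. Under the conditioning of Section A.4,
$$\mathbb P(v\text{ is not sound})\le2e^{-3D/4},$$
$$\mathbb E\big[Z_v^{1/4};\ v\text{ sound}\big]\le\kappa,\qquad \mathbb E\big[U_v^{1/4};\ v\text{ sound}\big]\le\kappa\,\varepsilon_v^{1/4}.$$

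*Proof.* For $t\in[-2D,D]$, let $\mathcal C_t$ be the set of pairs $(\sigma_v(\tau),w)$ with $\tau$ regular and $T(\tau,w)\le t$. By (R3), different $(\tau,w)$ give different pairs. By Lemma 7(b), for every $\xi_v$,
$$\tfrac12\Psi_{\rm reg}(t)\le p^{-k}|\mathcal C_t|\le2\Psi_{\rm reg}(t).\tag{A.4}$$

Put $Y=(T_{\min}-t_*)_+$, with $Y=\infty$ if there is no solution. Lemmas 7(a) and 8(c) give
$$\mathbb P(Y>u)\le2e^{-3u/4}\qquad(0\le u\le D-t_*).$$
Taking $u=D-t_*$ proves the first claim. Integrating the tail gives
$$\mathbb E[e^{Y/2};\ v\text{ sound}]\le1+\int_0^\infty e^{-u/4}\,du=5.$$

Let $\widetilde Z$ and $\widetilde U$ be the sums of $e^{-\gamma(T-t_*)_+}$ over all solutions and over the irregular solutions, respectively. Since $T-T_{\min}\ge(T-t_*)_+-Y$,
$$Z_v\le e^{\gamma Y}\widetilde Z,\qquad U_v\le e^{\gamma Y}\widetilde U .$$
Moreover,
$$\mathbb E\widetilde Z=\int_{t_*}^\infty\gamma e^{-\gamma(t-t_*)}\,\Psi(t)\,dt,$$
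and the same formula with $\Psi_{\rm irr}$ gives $\mathbb E\widetilde U$.

By Lemma 8(b) and (c), the interval $[t_*,D]$ contributes at most $2\gamma/\theta$ to the first integral and $2\varepsilon_v\gamma/\theta$ to the second. By Lemma 8(a) and $t_*\le0$, the interval $(D,\infty)$ contributes at most
$$\frac{\gamma}{2\theta}\,e^{-3\theta D/2}\le\frac{\varepsilon_v}{\theta}$$
to either. As $\gamma\le3/2$, we obtain
$$\mathbb E\widetilde Z\le4/\theta,\qquad \mathbb E\widetilde U\le4\varepsilon_v/\theta .$$

Hölder's inequality now gives
$$\mathbb E[Z_v^{1/4};\ v\text{ sound}]\le(\mathbb E\widetilde Z)^{1/4}\,\mathbb E[e^{\gamma Y/3};\ v\text{ sound}]^{3/4}\le(4/\theta)^{1/4}\,5^{3/4}\le\kappa .$$
The same calculation applies to $U_v$. ∎

### A.6 Induction over the tree

**Lemma 10 (all nodes are sound).** With probability at least $1-n^{-7}$, every node is sound. For every node $v$,
$$\mathbb E\big[\varepsilon_v^{1/4};\ \text{all children of }v\text{ sound}\big]\le n^{-9}.\tag{A.5}$$

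*Proof.* Put $\eta=e^{-\theta D/8}\le n^{-12}$. For large $n$ we have $2\kappa b\le\log n$, and hence
$$(2\kappa b)^{h+1}\le n^3,\qquad \kappa^b\le n .$$

Let $u_v=\mathbb E[U_v^{1/4};\ v\text{ sound}]$, which vanishes at the leaves. Lemma 9 and subadditivity of the fourth root give
$$u_v\le\kappa\Big(\eta+\sum_cu_c\Big).$$
By induction, $u_v\le(2\kappa b)^j\eta$ when the subtree of $v$ has height $j$. The left side of (A.5) is therefore at most
$$\eta+\sum_cu_c\le(2\kappa b)^{h+1}\eta\le n^{-9}.$$

We now bound the probability that all children of $v$ are sound but $v$ is not.

*Failure of (R1).* The children's subtrees are independent. By Lemma 9 and Markov's inequality, this failure has probability at most $\kappa^b\eta\le n^{-11}$.

*Failure of (R2).* By (A.5), this has probability at most $\sqrt2\,n^{-9}$.

*Failure of (R3) when (R1) holds.* There are at most $e^{\gamma D}\prod_cZ_c\le e^{2D}$ regular tuples. Two distinct ones differ at some child $c$, where they give distinct regular solutions $(\tau,w)$ and $(\tau',w')$ of excess at most $D$.

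If $w=w'$, then (A.1) gives $\sigma_c(\tau)=\sigma_c(\tau')$, and (R3) at $c$ gives $\tau=\tau'$. This is a contradiction, so $w\ne w'$.

Because $c$ is sound, both solutions have level at most $2D$. Thus $w$ and $w'$ lie within $2r$ of $\xi_c$, and they differ modulo $p$. The vectors $g_c$ of the children of $v$ are independent of all the data used so far. The two tuples therefore have equal $\sigma_v$ with probability $1/p$. By a union bound, this failure has probability at most $e^{4D}/p\le e^{-D}$.

*Ready but not sound.* By Lemma 9, this has probability at most $2e^{-3D/4}$.

The four bounds sum to at most $n^{-8}$. If any node is unsound, then some unsound node has only sound children. A union bound over the nodes finishes the proof. ∎

### A.7 The margin at the root

Condition as in Section A.4 on a ready root. By Lemma 8(c), there is $t_2\in[t_*-2,t_*]$ with $\Psi_{\rm reg}(t_2)=1/4$. Put $t_1=t_2-1/\theta\ge-2D$. The same lemma gives
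$$\Psi_{\rm reg}(t_1)\ge\frac{e^{-1/\theta}}{4e}.$$

Fix $\xi_o$ and a member of $\mathcal C_{t_1}$. By Lemma 7(a) and (A.4), the probability that it passes while no other member of $\mathcal C_{t_2}$ does is at least
$$p^{-k}\big(1-p^{-k}|\mathcal C_{t_2}|\big)\ge\tfrac12p^{-k}.$$
These events are disjoint. By (A.4), their union has probability at least $e^{-1/\theta}/(16e)$.

By Lemma 8(b), an irregular solution of level at most $t_2$ exists with probability at most $\varepsilon_o\le\varepsilon_o^{1/4}$.

Suppose that the union occurs and no such irregular solution exists. Then one solution has level at most $t_1$ and all others have level above $t_2$. The margin is then at least $\omega_o/\theta$.

Remove the conditioning using Lemma 10, and subtract the probability that $L$ is inadmissible. The event in Theorem 4 has probability at least
$$(1-n^{-7})\frac{e^{-1/\theta}}{16e}-n^{-9}-n^{-7}\ge\frac{e^{-1/\theta}}{50},$$
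since $e^{-1/\theta}\ge1/n$ and $16e<44$. ∎

## Appendix B. Proofs of Theorem 5 and Corollary 6

### B.1 Selecting a lattice

Put $t=\omega_o/\theta$ and $q=e^{-1/\theta}/50\ge1/(50n)$. By Theorem 4, a random tree lattice satisfies
$$\mathbb P_x(\Delta_L(x)\ge t)\ge q/2\tag{B.1}$$
with probability at least $q/2$.

Draw $n^2$ independent tree lattices. Except with probability $n^{-5}+e^{-n/100}$, all are admissible and at least one satisfies (B.1).

For each lattice, draw $n^2$ random targets and compute their margins with Lemma 3. Finite precision suffices here. The two smallest distances are $1$-Lipschitz functions of the target and are at most $2p\sqrt n$, so the margin is $8p\sqrt n$-Lipschitz. With $O(\log(pn))$ bits per coordinate we can therefore accept every target of margin at least $t$ and reject every target of margin below $(1-\theta)t$.

Select the lattice with the most accepted targets. By Chernoff bounds, the following hold except with probability $e^{-\Omega(n)}$:

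- every lattice satisfying (B.1) has acceptance frequency at least $q/4$;
- every lattice with $\mathbb P_x(\Delta_L\ge(1-\theta)t)<q/8$ has frequency below $q/4$.

So with probability at least $1-1/n$, the selected lattice $L$ is admissible and has $\mathbb P_x(\Delta_L\ge(1-\theta)t)\ge q/8$.

By (1), $\omega_o\ge p\lambda^{-h}/(\pi e)$. Theorem 2(ii) now gives
$$A(L)\le\frac{\log(8/q)}{(1-\theta)t}\le\frac{1+6\theta}{(1-\theta)\,\omega_o}\le\frac{\pi e}{p}\,e^{8\theta(h+1)}.\tag{B.2}$$

### B.2 Proof of Theorem 5

Output $L'=L\oplus\lfloor\sqrt p\rfloor\,\mathbb Z^{n-Nm}$. Part (i) follows from Lemma 3 and coordinatewise rounding in the second summand.

**Determinant.** All ranks are full, so
$$\det L=p^{kN}\prod_va_v^m .$$
For $i\ge1$, at most $Nb^{1-i}$ nodes have depth $h-i$. The mean of $h-\operatorname{depth}(v)$ is therefore at most $\sum_{i\ge1}i\,2^{1-i}=4$. Since $1+4\theta\le2$,
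$$\sqrt p/16\le(\det L')^{1/n}\le\sqrt p .\tag{B.3}$$

**Surface area.** The ratio of surface area to volume is additive under Cartesian products. Theorem 2(iii) with $M=I$, together with (B.2) and (B.3), gives
$$\operatorname{iso}(L')\le2\sqrt{\pi en}\;e^{4\theta(h+1)}+4m\le2\sqrt{\pi en}\;e^{4\theta(h+2)}.$$
The last step uses $4m\le\theta\sqrt n$. For large $n$ we have $4(h+2)\le9\log n/\log\log n$, which gives the stated bound.

**Covering radius.** Given a target, choose the blocks from the leaves upward. Once its children are fixed, $z_v$ ranges over a coset of $\Lambda_v$. We can thus choose it with error at most $4ra_v\le4r$. By (1),
$$\operatorname{cov}(L')^2\le16r^2N+\tfrac14p\,(n-Nm)\le4pn .$$
Together with (B.3), this completes the proof. ∎

### B.3 Proof of Corollary 6

Take $\theta=1/4$ and the lattice $L$ from Section B.1, with Voronoi cell $V$. We first construct a short basis of $L$.

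For each $v$, compute a Korkin–Zolotarev basis of $\Lambda_v$. Its vectors have length at most $8\sqrt m\,r$. Extend each such vector to the whole tree:

- place it in block $v$;
- at the ancestors $u$ of $v$, in ascending order, take a shortest solution of $H_uz_u=\sigma_u(z)e_1$, which has length at most $4r$;
- put zero in every other block.

After scaling by the $a_u$, this gives $Nm$ vectors of $L$.

These vectors generate $L$. Indeed, if a lattice vector vanishes at all strict descendants of $v$, then its unscaled block at $v$ lies in $\Lambda_v$. That block can be cancelled by the vectors belonging to $v$, which change only $v$ and its ancestors. Proceeding from the leaves upward cancels the whole vector.

Let $M$ be the resulting basis matrix. Since $h\le m$, inequality (1) gives
$$\|M\|_F^2\le n\,(64m+16h)\,r^2\le20\,n\,m^2p .$$

Set
$$K=M^{-1}V\times[-\tfrac12,\tfrac12]^{\,n-Nm}.$$
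This is a centrally symmetric convex polytope of volume one, and its integer translates tile $\mathbb R^n$. Theorem 2(iii) and (B.2) give
$$\operatorname{area}(\partial K)\le27\,m\sqrt n\;e^{h+1}+2m\le n^{1/2+3/\log\log n},$$
because $m=O(\log n)$ and $e^{h+1}\le e^2n^{2/\log\log n}$.

To locate a point $(x',x'')$, apply $M^{-1}$ to a vector of $L$ closest to $Mx'$, and round $x''$ coordinatewise. By Lemma 3 this takes polynomial time. ∎
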